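# A Dichotomy for Continual Observation of Joins under Pan-Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Chen, Luo, Shi, and Yi showed that the size of any join can be continually released under differential privacy, with an error that is polylogarithmic in the stream length $T$ when the join is connected and frequencies are bounded. Their mechanism keeps the raw database in memory. The binary mechanism on which it is built has no such need: it can be made *pan-private*, so that privacy survives one exposure of its state.

In this paper, we determine how far their result can be strengthened in this way. Fix a constant $\varepsilon$ and a connected, predicate-free join of at least two relations, and consider streams of known length whose frequencies are bounded by a suitable constant. The optimal error under information-theoretic pan-privacy is $\tilde\Theta(\sqrt T)$ if every two relations share an attribute. Otherwise it is $\Theta(T)$, the error of always answering 0. Among connected graph patterns with at least two edges, only stars and the triangle admit a nontrivial mechanism. Some protected memory does not remove the barrier: on the $n$-line path query, $n\ge3$, the error stays $\Omega(T)$ even with $T^{1-1/\lfloor (n-1)/2\rfloor}$ protected bits, and this exponent is tight.

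Additional Key Words and Phrases: Pan-privacy; Join query; Lower bound

## 1 INTRODUCTION

In the continual observation problem [4, 10], tuples arrive over $T$ time steps, and a query answer must be published after every step under differential privacy (DP). Such a mechanism runs for a long time, during which its memory may be stolen or subpoenaed. Dwork et al. [10, 11] therefore also asked for *pan-privacy*: the answers, together with the internal state at any one moment, should satisfy DP. For the simple counting query, this costs only a constant factor in the error.

Joins were first handled for triangles and $n$-stars [14, 23], and then in full generality by Dong et al. [9]. Their error is $\tilde O(\mathrm{poly}(\mathrm{mf}))$, where $\mathrm{mf}$ is the maximum frequency in the current instance. Their guarantee covers the answers only, and their mechanism uses raw data twice. It joins each new tuple with the stored ones, and it consults the *unclipped* database to make its clipping stable [9, Section 5.1]. Can their mechanism be improved so that it no longer retains the data?

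The known obstacle is mild. The two-way join $|R_1(A)\bowtie R_2(A)|$ is an inner product, which needs error about $\sqrt T$ [20, 21]. This leaves open the possibility that every join of linear size can be tracked with vanishing relative error. We show that this already fails for

$$|R_1(A)\bowtie R_2(A,B)\bowtie R_3(B)|.$$

If $R_2$ is a perfect matching and arrives first, then no DP state, however large, suffices to estimate the final answer within $o(T)$. In contrast, the triangle query admits error $\tilde O(\sqrt T)$ on such streams. So the dividing line is not acyclicity.

| Query | Streams | Answers only [9] | Pan-private (this paper) |
|---|---|---|---|
| Diameter 1 | $\mathrm{mf}\le1$ | $\tilde O(1)$ | $\tilde\Theta(\sqrt T)$ |
| Diameter $\ge2$ | $\mathrm{mf}\le1$ | $\tilde O(1)$ | $\Theta(T)$ |
| $n$-star, $n\ge2$ | $\mathrm{mf}\le D\le\gamma T$ | $\tilde O(D^{n-1})$ | $\tilde\Theta(D^{n-3/2}\sqrt T)$ |
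| Triangle, $D$ given | $\mathrm{mf}\le D\le\gamma\sqrt T$ | $\tilde O(D)$ | $\tilde\Theta(D\sqrt T)$ |
| $n$-line, $n\ge3$, with $1\le s\le\gamma T$ protected bits | $\mathrm{mf}\le1$ | $\tilde O(1)$ | $\tilde\Theta(\min\{T,\sqrt T\,(T/s)^{k/2}\})$ |

Table 1. Errors for connected, self-join-free queries under pure DP with constant $\varepsilon$. Here $\gamma$ is a small constant and $k=\lfloor(n-1)/2\rfloor$. The third column assumes that all memory is protected.

**Our contributions.** Call two relations adjacent if they share an attribute, and let $d$ be the diameter of the resulting graph. We allow the mechanism unlimited exposed memory and time, plus a *vault* of $s$ bits that the intruder cannot read. For every connected join with $d\ge2$, and all $\delta\le\gamma$ and $s\le\gamma T$, we prove that $(\varepsilon,\delta)$-pan-privacy forces an error of

$$\Omega\left(\frac{T}{\sqrt{1+\delta T+s^k/T^{k-1}}}\right),\qquad k=\lfloor d/2\rfloor,$$

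on streams of constant frequency. For every $d\ge1$, the error is $\Omega(\sqrt T)$ in the same range. Hence any mechanism matching the accuracy of [9] needs $\Omega(T)$ protected bits.

We complement these bounds with two mechanisms. For $d=1$, we obtain error $\tilde O(\mathrm{poly}(\mathrm{mf})\sqrt t)$ at time $t$, with no vault and no frequency constraint given in advance. For line queries, we match the trade-off between $s$ and the error under pure DP. Table 1 lists the resulting tight bounds. For graph patterns, $d=1$ means a star or a triangle, so these are the only connected patterns with at least two edges that survive pan-privacy.

**Technical highlight.** Reconstruction attacks need error $o(\sqrt T)$ to succeed, so they cannot give a linear bound. We instead compare two continuations of the stream. In one, the late tuples are slightly correlated with the early ones, and in the other they are independent. The information that separates the two is bounded by the probability of guessing where a path of early tuples ends. DP keeps this probability small, unless the vault happens to cover all $k$ early tuples of the path.

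**Paper organization.** Sections 2 and 3 cover related work and preliminaries. Section 4 proves the lower bounds, and Section 5 gives the mechanisms. Section 6 treats self-joins and graph patterns.

## 2 RELATED WORK

Pan-privacy is due to Dwork et al. [11], who also discussed allowing a little secret storage. Mir et al. [21] proved square-root lower bounds for distinct counts and inner products, by resuming the mechanism from a stolen state on continuations of the attacker's choice. We use the same reduction. McGregor et al. [20] proved a nearly square-root bound for two-party inner products, and a linear bound for a specially constructed function. Cheu and Ullman [6] gave pan-private lower bounds for learning and selection. We are not aware of an earlier pan-private bound above $\sqrt T$ for a join on bounded-frequency streams, or of a classification of joins in this model.

Work on joins and graph patterns under continual observation [9, 14, 17, 22, 23] trusts the state. Epasto et al. [13] bound the *total* memory of user-level private mechanisms for other problems. In our model only the protected memory is limited.

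Our planted distribution follows the style of the Boolean hidden matching and hypermatching problems [15, 24], where the exponent $1-1/k$ also occurs. Those bounds restrict the length of the whole message, so they do not apply when an unlimited DP message is sent alongside it. Our square-root bounds build on reconstruction [7] from outer-product queries. That attack and the triangle gadget we use appear in work on local DP [12] and fully dynamic graphs [25]. Our mechanisms use the random signs of join sketches [1, 8] and the hashing of CountSketch [5].

## 3 PRELIMINARIES

### 3.1 Notation

We consider queries $Q=|R_1(\mathbf x_1)\bowtie\cdots\bowtie R_n(\mathbf x_n)|$ with $n\ge2$, without predicates or repeated variables within a relation. The relations are distinct until Section 6. Let $\mathbf x_{ij}=\mathbf x_i\cap\mathbf x_j$, and call $R_i,R_j$ adjacent if $\mathbf x_{ij}\ne\emptyset$. We assume that this graph is connected and write $d$ for its diameter. The $n$-star $\bowtie_i R_i(A,B_i)$ and the triangle $R_1(A,B)\bowtie R_2(B,C)\bowtie R_3(C,A)$ have $d=1$. The $n$-line $\bowtie_i R_i(A_{i-1},A_i)$ has $d=n-1$.

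A stream $\mathbf I$ has a known length $T$, a sufficiently large power of 2. Each step inserts a new tuple into one relation, or carries the dummy $\perp$. Values come from a domain of size at least $T^2$ and at most $\mathrm{poly}(T)$. The instance at time $t$ is $\mathbf I^{(t)}$, and $\mathrm{mf}(\mathbf I^{(t)})$ is the largest number of tuples of one relation that share a value in one attribute. The stream is *$D$-bounded* if $\mathrm{mf}(\mathbf I^{(T)})\le D$.

A mechanism has *error $\alpha$* on a class of streams if, for each stream in the class and each $t$, its answer is within $\alpha$ of $Q(\mathbf I^{(t)})$ with probability at least $2/3$. Constants may depend on $Q$ and $\varepsilon$, and $\tilde O$ hides powers of $\log T$. For constant $D$, each tuple is in $O(1)$ join results, so always answering 0 has error $O(T)$.

### 3.2 Pan-Privacy

As in [9], two streams are neighbors if one is obtained from the other by replacing a tuple with $\perp$. A randomized map $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf I)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathbf I')\in S]+\delta$ for all neighbors and all events $S$. We use post-processing, basic composition, and group privacy freely.

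The state of a mechanism after step $t$ consists of an exposed part $U^{(t)}$ and a vault $V^{(t)}\in\{0,1\}^s$. Each step computes the new state and an answer from $t$, the old state, the arriving tuple, and fresh coins. Nothing else is remembered.

*Definition 3.1.* A mechanism is *$(\varepsilon,\delta,s)$-pan-private* if, for every $t$, the pair consisting of $U^{(t)}$ and all $T$ answers is $(\varepsilon,\delta)$-DP.

For $s=0$, this is pan-privacy against one unannounced intrusion. With no limit on the vault, it is the model of [9].

### 3.3 Pan-Private Binary Mechanism

We need the counter of [10] in a form that lets increments depend on earlier readings.

**Lemma 3.2.** *Consider $\mathrm{poly}(T)$ counters. Suppose each tuple adds increments of total absolute value at most $w=O(1)$, determined by the tuple, public randomness, and readings from earlier steps. The counters can be maintained so that the following hold for some $1\le\lambda=\tilde O(1)$.*

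1. *The state at any one time, together with all readings at all times, is $(\varepsilon,0)$-DP.*
2. *Each reading is the true sum plus noise of mean 0 and variance at most $\lambda^2$. The noises of different counters are independent of each other and of the public randomness.*
3. *With probability at least $0.99$, all noises are at most $\lambda$ in absolute value.*

*Proof.* Let $b=w(\log T+1)/\varepsilon$. Give each counter one register per dyadic time interval, initialized to $\mathrm{Lap}(b)$. The register accumulates the increments in its interval, then receives a second $\mathrm{Lap}(b)$ and is frozen. A reading at time $t$ sums the at most $\log T+1$ frozen registers that partition $[1,t]$. This gives (2), and a union bound gives (3).

For (1), fix the public randomness. The view is determined by all frozen values and the values of the open registers at the intrusion. List these numbers chronologically. Each equals the previously listed value of its register (or 0), plus the increments since then, plus independent noise whose log-density is $1/b$-Lipschitz. The increments are determined by the stream and the earlier numbers, so the density of the view is a product of noise densities. At a fixed view, two neighbors produce the same increments except for those of one tuple, which total at most $w(\log T+1)$. The densities therefore differ by a factor of at most $e^\varepsilon$. □

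## 4 LOWER BOUNDS

We first prove bounds for static summaries, and then embed the static problems into streams.

### 4.1 The Static Setting

An *$(\varepsilon,\delta,s)$-summary* of an input is a random pair $(U,V)$, where $U$ is $(\varepsilon,\delta)$-DP and $V\in\{0,1\}^s$ is arbitrary. It has *error $\alpha$* if, for each input and each single query, a fixed decoder given $(U,V)$ and the query answers within $\alpha$ with probability at least $1-10^{-4}$. We take the decoder to be deterministic, since its coins can be appended to $U$.

Two permutations are neighbors if they differ by swapping two values. Let $\mathrm{agr}(f,g)=|\{b:f(b)=g(b)\}|$. We start by showing that a summary can predict few values of a permutation.

**Lemma 4.1.** *Let $f$ be a uniform permutation of $[M]$, let $U$ be an $(\varepsilon,\delta)$-DP function of $f$, and let $g_v:[M]\to[M]$, for $v\in\{0,1\}^s$, be determined by $U$. For every constant integer $k\ge1$,*

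$$\mathbb E\big[\max_v\mathrm{agr}(f,g_v)^k\big]=O\big((1+s)^k+\delta M^k\big).$$

*Proof.* By symmetry, it suffices to count agreements at positions $b\le\lceil M/2\rceil$. Given the earlier values $f_{<b}$, there remain $M_b\ge M/2$ possible values of $f(b)$. Let $p_b(c)=\Pr[f(b)=c\mid U,f_{<b}]$. Call $b$ *leaked* if $p_b(f(b))>2e^\varepsilon/M_b$.

Condition on $f_{<b}$. For a remaining value $c$, let $S_c$ be the event $p_b(c)>2e^\varepsilon/M_b$, which depends only on $U$. Swapping $c$ with another remaining value $c'$ matches the permutations having $f(b)=c$ with those having $f(b)=c'$. Applying DP and averaging over $c'$ gives

$$\Pr[S_c\mid f(b)=c]\le e^\varepsilon\Pr[S_c]+\delta.$$

By Bayes' rule, the left side is at least $2e^\varepsilon\Pr[S_c]$, so it is at most $2\delta$. Hence the number $Z$ of leaked positions satisfies $\mathbb E Z^k\le M^{k-1}\mathbb EZ\le2\delta M^k$.

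Let $W_v$ count the unleaked positions at which $f$ agrees with $g_v$. Given $U$ and $f_{<b}$, position $b$ is counted with probability at most $4e^\varepsilon/M$. Thus $\mathbb E2^{W_v}\le\exp(4e^\varepsilon)$, and a union bound gives

$$\Pr[\max_vW_v\ge s+r]\le\exp(4e^\varepsilon)\,2^{-r}\quad\text{for all }r\ge0.$$

So $\mathbb E\max_vW_v^k=O((1+s)^k)$. The number of agreements is at most $Z+\max_vW_v$, and the lemma follows. □

In the *$k$-chain problem*, the input consists of permutations $f=(f_1,\dots,f_k)$ of $[N]$, with $N$ even. Neighbors differ by one swap in one $f_i$. A query consists of permutations $\mu_2,\dots,\mu_k$ and sets $X,Y\subseteq[N]$, and its answer is

$$\big|\{b\in X:(f_k\circ\mu_k\circ\cdots\circ f_2\circ\mu_2\circ f_1)(b)\in Y\}\big|.$$

**Lemma 4.2.** *For constant $k\ge1$ and $\varepsilon$, there is $\gamma>0$ such that the following holds for large $N$, $\delta\le\gamma$, and $s\le\gamma N$. Every $(\varepsilon,\delta,s)$-summary for the $k$-chain problem has error $\Omega(N/\sqrt\kappa)$, where $\kappa=1+\delta N+s^k/N^{k-1}$.*

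*Proof.* Draw $f$ and $\mu=(\mu_1,\dots,\mu_k)$ uniformly and independently, and let $F=f_k\circ\mu_k\circ\cdots\circ f_1\circ\mu_1$. The *trace* of $j$ is the list of its $2k$ successive images. Let $\Pi_j$ consist of the traces of $1,\dots,j-1$, and let $q_j$ be the distribution of $F(j)$ given $(U,V,\mu,\Pi_j)$.

*Step 1: endpoints are unpredictable.* We claim that, for a constant $C\ge1$,

$$\mathbb E\|q_j\|_2^2\le C\kappa/N\qquad\text{for all }j\le N/2.\tag{1}$$

Condition on $\Pi_j$. This prescribes $j-1$ values of each of the $2k$ permutations. Their remaining parts are independent uniform bijections between sets of size $M=N-j+1$, and $(f,U,V)$ is still independent of $\mu$. Draw $f'$ from the conditional distribution of $f$ given $(U,V)$, and define $F'$ from $f'$ and $\mu$. Then the conditional expectation of $\|q_j\|_2^2$ is $\Pr[F(j)=F'(j)]$.

Fix $f$ and $f'$, and let $a_i$ be the number of agreements of $f_i$ and $f_i'$ on the $M$ remaining points. Follow the two walks from $j$, revealing $\mu_1,\mu_2,\dots$ in turn. If the walks coincide before $\mu_i$, they coincide after $f_i,f_i'$ with probability $a_i/M$. Otherwise, $\mu_i$ sends them to a uniform pair of distinct points, and they meet after $f_i,f_i'$ with probability at most $1/(M-1)$. Therefore

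$$\Pr[F(j)=F'(j)]\le\mathbb E\prod_{i=1}^k\frac{a_i}M+\frac k{M-1}\le\sum_{i=1}^k\frac{\mathbb Ea_i^k}{M^k}+\frac k{M-1}.$$

We can generate $f'$ by drawing one candidate for every possible value of $V$, using only $U$ and independent coins, and then selecting the candidate indexed by $V$. As a function of the remaining part of $f_i$, the pair of $U$ and these coins is $(\varepsilon,\delta)$-DP. So Lemma 4.1 gives $\mathbb Ea_i^k=O((1+s)^k+\delta M^k)$. Since $M\ge N/2$, (1) follows.

*Step 2: two indistinguishable queries.* Set $\rho=(C\kappa)^{-1/2}$, and draw an independent uniform $y\in\{\pm1\}^N$. In world $\theta\in\{0,1\}$, draw signs $\sigma_1,\dots,\sigma_{N/2}$ with fresh independent coins, where $\sigma_j$ has mean $\theta\rho\,y_{F(j)}$. Let $P_\theta$ be the distribution of $(U,V,\mu,y,\sigma)$.

The first four components have the same distribution in both worlds, and in world 0 the signs are uniform and independent of them. A sign with mean $m$ has KL divergence at most $m^2$ from a uniform sign. By the chain rule and then Jensen's inequality, with expectations taken in world 1,

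$$\begin{aligned}\mathrm{KL}(P_1\|P_0)&\le\sum_j\mathbb E\big[\mathbb E[\sigma_j\mid U,V,\mu,y,\sigma_{<j}]^2\big]\\&\le\sum_j\mathbb E\big[\mathbb E[\sigma_j\mid U,V,\mu,y,\sigma_{<j},\Pi_j]^2\big].\end{aligned}$$

The traces $\Pi_j$ determine $F(1),\dots,F(j-1)$. So, given $(U,V,\mu,\Pi_j)$, the pair $(y,\sigma_{<j})$ is independent of $f$, and the last inner expectation equals $\rho\sum_cq_j(c)y_c$. As $y$ is independent of $q_j$, its mean square is $\rho^2\mathbb E\|q_j\|_2^2$. By (1), the divergence is at most $1/2$. By Pinsker's inequality, $P_0$ and $P_1$ are within total variation distance $1/2$.

*Step 3: the answers differ.* Ask the query given by $\mu_2,\dots,\mu_k$ and

$$X=\{\mu_1(j):j\le N/2,\ \sigma_j=1\},\qquad Y=\{c:y_c=1\}.$$

Its answer is binomial with parameters $N/2$ and $(1+\theta\rho)/4$, so the two means differ by $\rho N/8$. By Chebyshev's inequality, the answer deviates from its mean by $\rho N/32$ or more with probability at most $128C\kappa/N$. This is below $0.1$ for small $\gamma$ and large $N$. A summary with error $\rho N/32$ would thus identify $\theta$ with probability at least $0.89$ in both worlds, contradicting Step 2. □

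Our second problem is the *cut problem* on a fixed simple bipartite graph $G$ with $N$ edges. The input is $z\in\{0,1\}^{E(G)}$, and neighbors differ in one bit. A query is a pair of vertex sets $X,Y$ on the two sides. Its answer is the sum of $z_{ab}$ over the edges with $a\in X$ and $b\in Y$.

**Lemma 4.3.** *For constant $\varepsilon$, there is $\gamma>0$ such that, for large $N$, $\delta\le\gamma$, and $s\le\gamma N$, every $(\varepsilon,\delta,s)$-summary for the cut problem has error $\alpha>\gamma\sqrt N$.*

*Proof.* Suppose $\alpha\le\gamma\sqrt N$, and let $z$ be uniform. For sign vectors $u,w$ on the two sides, $\sum z_{ab}u_aw_b$ is a signed sum of four queries. Say that $z$ *fits* $(U,v)$ if the estimate decoded from $(U,v)$ is within $4\alpha$ for all but a $1/300$ fraction of pairs $(u,w)$. By Markov's inequality, the true $z$ fits $(U,V)$ with probability at least $0.88$.

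Let distinct $z,z'$ at Hamming distance $h$ fit the same pair. For uniform signs, $W=\sum(z_{ab}-z'_{ab})u_aw_b$ has $\mathbb EW^2=h$. Bonami's inequality [2] states that a degree-2 polynomial in uniform signs satisfies $\mathbb EW^4\le81(\mathbb EW^2)^2$. By the Paley–Zygmund inequality, $|W|>\sqrt h/2$ with probability at least $1/144$. But $|W|>8\alpha$ with probability at most $1/150$. Hence $h\le256\alpha^2$.

Let $\mathcal A_U$ contain the inputs that fit $(U,v)$ for some $v$, and let $\mathcal A_U^+$ also include their neighbors. Then $\mathcal A_U^+$ is covered by $2^s$ balls of radius $256\alpha^2+1$. For large $N$, this gives $|\mathcal A_U^+|\le2^{\eta N}$, where $\eta\to0$ as $\gamma\to0$.

We now use a one-inclusion argument [16]. Every set of $m$ hypercube vertices induces a subgraph of average degree at most $\log_2m$ (see [3]). By repeatedly removing a vertex of minimum degree, we can orient the edges inside $\mathcal A_U^+$ so that all out-degrees are at most $\eta N$. Set both degrees to 0 outside $\mathcal A_U^+$.

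The orientation depends only on $U$. For every ordered pair of neighbors $(z,z')$, apply DP to the event that their edge points from $z'$ to $z$. Summing over the pairs gives $\mathbb E\,\mathrm{in}(z)\le e^\varepsilon\mathbb E\,\mathrm{out}(z)+\delta N$. Since $\mathrm{in}(z)+\mathrm{out}(z)=N$ whenever $z\in\mathcal A_U$,

$$0.88\le\Pr[z\in\mathcal A_U]\le(1+e^\varepsilon)\eta+\delta.$$

This is false for small $\gamma$. □

### 4.2 The Dynamic Setting

Suppose we encode a static input in the first quarter of a stream, so that neighboring inputs yield streams at distance $O(1)$. Suppose also that we encode a query in the second half, so that the final join size is its answer. Then an $(\varepsilon,\delta,s)$-pan-private mechanism with error $\alpha$ yields an $(O(\varepsilon),O(\delta),O(s))$-summary with error $\alpha$.

To see this, run a large constant number of independent copies until time $T/2$. Their exposed states form $U$, which is DP by group privacy and composition, and their vaults form $V$. The decoder resumes all copies on the query and takes the median of the final answers.

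**Theorem 4.4.** *Let $Q$ be a connected, self-join-free query of diameter $d\ge1$, and let $\varepsilon$ be constant. There is $\gamma>0$ such that, for $\delta\le\gamma$ and $s\le\gamma T$, every $(\varepsilon,\delta,s)$-pan-private mechanism has error $\Omega(\sqrt T)$ on 1-bounded streams. If $d\ge2$ and $k=\lfloor d/2\rfloor$, its error on these streams is*

$$\Omega\Big(T\big/\sqrt{1+\delta T+s^k/T^{k-1}}\Big).$$

*Proof.* Let $N=2\lfloor T/(8n)\rfloor$. For the first bound, take the cut problem on a matching with edges numbered by $[N]$. At time $b$, insert $(b,\dots,b)$ into $R_1$ if $z_b=1$. In the second half, insert $(b,\dots,b)$ into every other relation for each edge $b$ between $X$ and $Y$. Since $Q$ is connected, the join size is the cut value, and Lemma 4.3 applies.

For the second bound, choose relations $R_{\rm first}$ and $R_{\rm last}$ at distance $2k$. Define the *level* of a variable as the least distance from $R_{\rm first}$ to a relation containing it, capped at $2k-1$. The variables of any relation occupy one level or two consecutive levels. Those of $R_{\rm first}$ all have level 0, and those of $R_{\rm last}$ all have level $2k-1$.

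Write $(\phi_1,\dots,\phi_{2k-1})=(f_1,\mu_2,f_2,\dots,\mu_k,f_k)$, and fill the relations as follows.

- A relation on levels $\ell-1$ and $\ell$ has one tuple for each $b\in[N]$, with value $b$ at level $\ell-1$ and value $\phi_\ell(b)$ at level $\ell$.
- A relation on a single level has the tuples $(b,\dots,b)$. Here $b$ ranges over $X$ for $R_{\rm first}$, over $Y$ for $R_{\rm last}$, and over $[N]$ otherwise.

This instance is 1-bounded. Every value at every level lies on exactly one walk $b,\phi_1(b),\phi_2(\phi_1(b)),\dots$, and all values in a tuple lie on the same walk. By connectivity, the join results are exactly the walks from $X$ to $Y$.

Only the relations on levels $\ell-1,\ell$ with $\ell$ odd depend on $f$. Place them in the first quarter, in time slots indexed by the relation and $b$. A swap then amounts to at most $4n$ deletions and insertions. The other relations depend only on the query and go in the second half. Lemma 4.2 completes the proof. □

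The proof uses only the privacy of $U^{(T/2)}$ with respect to the first quarter of the stream. The bounds thus hold even for mechanisms that may keep every tuple in the clear for $T/4$ steps.

For stars and triangles, we can also obtain the dependence on the frequency.

**Theorem 4.5.** *For constant $\varepsilon$ and $n\ge2$, there is $\gamma>0$ such that, for $\delta\le\gamma$, every $(\varepsilon,\delta,0)$-pan-private mechanism has the following error on $D$-bounded streams: $\Omega(D^{n-3/2}\sqrt T)$ for the $n$-star if $D\le\gamma T$, and $\Omega(D\sqrt T)$ for the triangle if $D\le\gamma\sqrt T$.*

*Proof.* For the star, take a matching with $N=\Theta(T/D)$ edges, used as the values of $A$. Give $R_1$ one tuple with $A=a$ if $z_a=1$. Give every other relation $D$ tuples for each queried $a$. All values of the $B_i$ are distinct. The join size is $D^{n-1}$ times the cut value.

For the triangle, let $G$ consist of $\Theta(T/D^2)$ disjoint copies of $K_{D,D}$, so $N=\Theta(T)$. Let $R_1(A,B)$ encode $z$. Give each copy $D$ values of $C$, and connect them to the copy's vertices in $Y$ through $R_2$ and to those in $X$ through $R_3$. The join size is $D$ times the cut value. In both cases, rescale and apply Lemma 4.3. □

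## 5 MATCHING MECHANISMS

### 5.1 Queries of Diameter One

As in [9, 14], we sum the delta queries $\Delta_t=Q(\mathbf I^{(t)})-Q(\mathbf I^{(t-1)})$. When $d=1$, an arriving tuple shares an attribute with every other relation, so it can look up a noisy counter for each of them. Random signs enforce the join conditions among those other relations.

For each unordered pair $\{i,j\}$, draw an independent public random function $g_{ij}=g_{ji}$ from values of $\mathbf x_{ij}$ to $\{\pm1\}$. Using Lemma 3.2, keep a counter $C_{ij}[a]$ for each ordered pair $(i,j)$ and each value $a$ of $\mathbf x_{ij}$. Also keep counters $S_0,\dots,S_L$, where $L=2n\log T$. A tilde denotes a reading.

**Algorithm 1.** If a tuple $e$ of $R_j$ arrives at time $t$:

1. Compute $v_t=\prod_{i\ne j}\widetilde C_{ij}[\pi_{\mathbf x_{ij}}e]$ from the readings of time $t-1$.
2. Let $\ell\ge0$ be the least integer with $|v_t|\le2^\ell$. If $\ell\le L$, add $v_t/2^\ell$ to $S_\ell$.
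3. For each $i\ne j$, add $\prod_{i'\notin\{i,j\}}g_{ji'}(\pi_{\mathbf x_{ji'}}e)$ to $C_{ji}[\pi_{\mathbf x_{ij}}e]$. Discard $e$ and $v_t$.

After every step, answer $\sum_\ell2^\ell\widetilde S_\ell\cdot\mathbf 1[|\widetilde S_\ell|>\lambda]$.

**Theorem 5.1.** *If $Q$ is self-join-free and $d=1$, Algorithm 1 is $(\varepsilon,0,0)$-pan-private. Its error at time $t$ is $\tilde O(D^{n+1/2}\sqrt t)$, where $D=\mathrm{mf}(\mathbf I^{(t)})$. For the $n$-star, the error is $\tilde O(D^{n-3/2}\sqrt t)$. For the triangle and any given $D\le\sqrt T$, a variant with the same privacy has error $\tilde O(D\sqrt T)$ on $D$-bounded streams.*

*Proof.* Privacy follows from Lemma 3.2 with $w=n$. Set $v_\tau=0$ at dummy steps.

Suppose all noises are at most $\lambda$. Then $|v_\tau|\le(D+\lambda)^{n-1}\le2^L$ for all $\tau\le t$. An unused $S_\ell$ contributes nothing to the answer, and a used one contributes an error of at most $2^{\ell+1}\lambda$. The answer is therefore within

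$$8\lambda\max\{1,\max_{\tau\le t}|v_\tau|\}\tag{2}$$

of $\sum_{\tau\le t}v_\tau$. By Chebyshev's inequality, it remains to find the mean and variance of this sum, without conditioning on the noise.

*Mean.* The $n-1$ noises in $v_\tau$ are independent and centered, so they do not affect its mean. Expanding the product of the true counter values gives one term for each choice of earlier tuples $e_i\in R_i$, $i\ne j$, that agree with $e$. The term is

$$\prod_{i<i',\ i,i'\ne j}g_{ii'}(\pi_{\mathbf x_{ii'}}e_i)\,g_{ii'}(\pi_{\mathbf x_{ii'}}e_{i'}).$$

Its mean is 1 if the $e_i$ agree pairwise, and 0 otherwise. Hence $\mathbb Ev_\tau=\Delta_\tau$.

*Variance.* Conditioning on the signs gives $\mathbb Ev_\tau^2\le(D^2+\lambda^2)^{n-1}$. Each $v_\tau$ depends on the noise of $n-1$ counters and on $O(D)$ signs. A counter is read by at most $D$ tuples. A sign is used by at most $2D$ tuples, and the increments of each are read by at most $nD$ tuples. So $v_\tau$ is independent of all but $O(D^3)$ of the other terms, and the variance is $\tilde O(tD^{2n+1})$.

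*Stars.* All signs in $v_\tau$ are evaluated at the same value of $A$, so the noise-free product equals $\Delta_\tau$. Given the signs, $v_\tau-\Delta_\tau$ is centered with second moment $\tilde O(D^{2n-4})$, because each of its terms has a noise factor. These differences are independent across values of $A$, and at most $nD$ of them share a value. The variance is thus $\tilde O(tD^{2n-3})$. Since $D\le t$, the term (2) is within the claimed bound too.

*Triangles.* Replace each $C_{ij}[a]$ by a vector of $K=D^2$ counters. With each sign function $g$, draw an independent public random function $h$ into $[K]$. Step 3 now adds the sign $g(b)$ to coordinate $h(b)$, and Step 1 takes the inner product of the two vectors of readings. Privacy is unchanged. When all noises are at most $\lambda$, we have $|v_\tau|\le4D^2\lambda^2$, so (2) is $\tilde O(D^2)\le\tilde O(D\sqrt T)$.

By symmetry, consider the arrivals $(c,a)\in R_3$. We split the sum of their $v_\tau$ into three parts.

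- *No noise factor.* This part is $\sum_{b,b'}P(b,b')g(b)g(b')\mathbf 1[h(b)=h(b')]$. Here $P(b,b')$ counts the triples $(a,b)\in R_1$, $(b',c)\in R_2$, $(c,a)\in R_3$ in which $(c,a)$ arrived last. The diagonal terms count exactly the triangles completed by $R_3$. The other terms are centered. Since $P\le D^2$ and $\sum P\le tD^2$, their variance is at most $2\sum P^2/K\le2tD^2$.
- *One noise factor.* The inner product of the noise at $a$ with the true vector at $c$ is centered, with second moment at most $\lambda^2D$. Such terms are uncorrelated for different $a$, and at most $D$ share an $a$. Their sum has variance at most $tD^2\lambda^2$. The same holds with $a$ and $c$ exchanged.
- *Two noise factors.* Distinct tuples differ in $a$ or in $c$, so these centered terms are uncorrelated. Their sum has variance at most $tK\lambda^4$.

The total variance is $\tilde O(tD^2)$. □

### 5.2 Line Queries with a Vault

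On a line, the two end relations can be kept as noisy counters. We spend the vault on a sample of the paths through the *inner* relations $R_2,\dots,R_{n-1}$.

**Theorem 5.2.** *Let $n\ge3$, $k=\lfloor(n-1)/2\rfloor$, and $1\le s\le T$. The self-join-free $n$-line query has an $(\varepsilon,0,s)$-pan-private mechanism whose error on 1-bounded streams is $\tilde O(\min\{T,\sqrt T\,(T/s)^{k/2}\})$.*

*Proof.* Let $p=\gamma s/(T\log T)$ for a small constant $\gamma$, and let $\alpha=\lceil\sqrt{T/p^k}\rceil$. If $\alpha\ge T$, always answer 0. Otherwise, use Lemma 3.2 to count the tuples of $R_1$ and $R_n$ by their join attribute.

Mark each time step independently with probability $p$. If more than $100pT$ steps are marked, which has probability at most $0.01$, erase all marks. The *right successor* of an inner tuple is the first later tuple of the next inner relation that joins with it. Its *right chain* consists of itself and its iterated right successors. Left chains are defined symmetrically.

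The vault stores both chains of every inner tuple that arrives at a marked step, with arrival times. Chains can be extended online, and they fit in $s$ bits.

A stored tuple is *clean* if no other stored tuple of its relation agrees with it on either attribute. For a join result $P$ of the inner relations, let $m(P)$ count its *local minima*, the tuples that arrived before all their neighbors on $P$. No two of them are adjacent, so $m(P)\le\lceil(n-2)/2\rceil=k$. Define

$$E_t=\sum_{P\text{ stored and clean}}p^{-m(P)}\,\tilde c_1(P)\,\tilde c_n(P),$$

where $\tilde c_1(P),\tilde c_n(P)$ are the readings at the two ends of $P$, clipped to $[-1-\lambda,1+\lambda]$. Every $\alpha$ steps, release $E_t$ with Laplace noise. In between, repeat the last answer, which is initially 0.

*Privacy.* Fix the marks and the readings, and delete an inner tuple $e$ from an arbitrary stream. Only chains containing $e$ change. Those that started at $e$ disappear. All right chains that entered $e$ now continue at the same tuple, namely the next one in the relation of $e$ with the same left value, if there is one. The same holds for left chains. So the stored set changes by at most $3n$ tuples.

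Each such change affects the cleanness of at most two other tuples, and a clean tuple lies on at most one clean path. Hence $E_t$ changes by at most $\Delta=O(p^{-k}\lambda^2)$. Noise of scale $(T/\alpha)\Delta/\varepsilon=\tilde O(\alpha)$ protects $e$ by basic composition, and the counters do not depend on $e$. A tuple of $R_1$ or $R_n$ is protected by Lemma 3.2 and post-processing.

*Utility.* On a 1-bounded stream, the paths $P$ are disjoint and all stored tuples are clean. A path is fully stored exactly when all its local minima are marked: no chain can enter a local minimum, and every other tuple lies on a chain from one.

Ignore the erasure and the clipping, which matter with probability at most $0.02$. Then $P$ is stored with probability $p^{m(P)}$, so $E_t$ is unbiased. Its terms are independent, and its variance is at most $Tp^{-k}(1+\lambda^2)^2=\tilde O(\alpha^2)$. Finally, the join size grows by at most 1 per step, so repeating an answer costs at most $\alpha$. □

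**Optimality.** Theorems 5.1 and 5.2 match Theorems 4.4 and 4.5 up to polylogarithmic factors. Together with the mechanism that answers 0, they establish the last column of Table 1.

## 6 EXTENSIONS

**Self-joins.** Let $Q$ have $n$ distinct atoms, some of which may use the same relation. Let $Q^\circ$ be the query with a separate relation for each atom. As in [9], a mechanism for $Q^\circ$ answers $Q$ if each tuple is inserted into every copy of its relation, at a constant cost in privacy and stream length.

The lower bounds transfer by inclusion–exclusion. Given a $D$-bounded stream $\mathbf I$ for $Q^\circ$, tag each value with its variable and insert each tuple into the corresponding relation of $Q$. For $J\subseteq[n]$, let $\mathbf I_J$ keep only the tuples originating from atoms in $J$. These streams are $nD$-bounded, and

$$\sum_{J\subseteq[n]}(-1)^{n-|J|}Q(\mathbf I_J)\tag{3}$$

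counts the join results that use all $n$ origins. In such a result, the tags map the variables onto themselves and permute the atoms, so they define an automorphism of $Q$. Each automorphism accounts for exactly $Q^\circ(\mathbf I)$ results. Thus (3) equals $|\mathrm{Aut}(Q)|\cdot Q^\circ(\mathbf I)$.

Running $O(1)$ copies of a mechanism for $Q$ on each $\mathbf I_J$ and taking medians therefore answers $Q^\circ$, with constant-factor losses in all parameters. So Theorem 4.4 holds with self-joins, on $n$-bounded streams.

**Graph patterns.** The same argument classifies subgraph counting when the tuples are undirected edges.

**Corollary 6.1.** *Let $H$ be a connected simple graph with $n\ge2$ edges, let $\varepsilon$ be constant, and let $\delta\le1/T$. On edge streams of maximum degree at most $n$, the optimal $(\varepsilon,\delta,0)$-pan-private error for counting the (not necessarily induced) copies of $H$ is $\tilde\Theta(\sqrt T)$ if $H$ is a star or a triangle, and $\Theta(T)$ otherwise.*

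*Proof.* Let $Q^\circ$ have one relation per edge of $H$. Its diameter is 1 exactly when the edges pairwise intersect, that is, when $H$ is a star or a triangle.

Tagging a 1-bounded stream gives a graph of maximum degree at most $n$. A copy of $H$ that uses all origins contains every tag exactly once, so these copies correspond one-to-one to the results of $Q^\circ$. Hence (3), with $Q$ counting copies of $H$, equals $Q^\circ(\mathbf I)$. Theorem 4.4 gives the lower bounds.

For the upper bounds, insert each edge in both directions. The number of triangles is one sixth of the triangle self-join. The number of $n$-stars is $\sum_v\binom{\deg v}n$, a fixed linear combination of the edge count and the star self-joins $\sum_v(\deg v)^j$ for $2\le j\le n$. Lemma 3.2 and Theorem 5.1 apply, with medians to reduce the failure probability. For any other $H$, answer 0. □

**Open problems.** We have determined the full trade-off with $s$ for line queries and for diameter 1, in the range $s\le\gamma T$. For other queries, the right exponent may exceed the one given by the diameter. The exact dependence on $\mathrm{mf}$ is open beyond stars and triangles. Finally, Lemma 4.2 is information-theoretic and does not supply an efficient attack, so it does not rule out sublinear error under computational pan-privacy.
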